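# BOUNDS ON THE NUMBER OF EVALUATIONS NEEDED FOR APPROXIMATE FIXED POINTS OF NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tong replaced the integral means of a nonexpansive semigroup in a Hilbert space by single values $S(t)x$, at the price of assuming uniform asymptotic regularity. We bound what methods built from such values can guarantee, counting each evaluation once, however large $t$ is. Suppose that the starting point lies within distance $1$ of a common fixed point, and that we seek $z$ with $\|S(h)z-z\|\le\varepsilon$ for $d$ given rationally independent lags $h$. Put $L=\log_2(1/\varepsilon)\ge2$. Every scheme with prescribed times and weights needs at least $dL/\log_2(d+1)$ evaluations, even for uniformly asymptotically regular linear semigroups in the plane. We construct a prescribed scheme with $O(dL\log^2(dL))$ evaluations that succeeds for all nonexpansive semigroups. For an infinite set of lags in an infinite-dimensional space, no deterministic method with a fixed number of evaluations improves on the trivial bound $2$. For one lag and randomized schemes, the optimal expected residual after $n$ evaluations lies between $2^{-n}$ and $5\cdot2^{-n}$.

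**Keywords:** nonexpansive semigroup; uniform asymptotic regularity; approximate fixed point; lower bound; oracle complexity.

**2020 AMS Subject Classification:** 47H20, 47H09, 47J26, 68Q17.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\log$ has base $2$. A family $\Gamma=\{S(t):t\ge0\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(a) $S(0)=I$ and $S(s+t)=S(s)S(t)$;

(b) $\|S(t)x-S(t)y\|\le\|x-y\|$;

(c) every orbit $t\mapsto S(t)x$ is continuous.

Its set $F(\Gamma)$ of common fixed points is assumed to be nonempty. The semigroup is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{s\to\infty}\sup_{x\in D}\|S(h+s)x-S(s)x\|=0$$
for every $h\ge0$ and every bounded $D\subseteq C$.

To find a point of $F(\Gamma)$ that also solves a variational inclusion and a generalized equilibrium problem, Shehu [1] used the means $\frac1t\int_0^tS(s)x\,ds$. For large $t$ these are approximate fixed points, uniformly on bounded sets [2], but each involves a continuum of values of the semigroup.

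For u.a.r. semigroups, Zhang and Tong [3] proposed a scheme with one evaluation per step:
$$\begin{cases}G(u_n,y)+\langle\varphi x_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ z_n=\beta_nu_n+(1-\beta_n)S(t_n)u_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_n\mu F]J_{M,\lambda}(z_n-\lambda Az_n).\end{cases}\tag{1.1}$$
The times $t_n$ may grow arbitrarily fast. A central step of their proof is the limit
$$\lim_{n\to\infty}\|S(h)x_n-x_n\|=0,\qquad\forall h\ge0.\tag{1.2}$$

We ask how fast (1.2) can be made, and for which lags $h$ simultaneously. For a starting point $x$ and a set $E\subseteq(0,\infty)$ of lags, put
$$R=\operatorname{dist}(x,F(\Gamma)),\qquad r_E(z)=\sup_{h\in E}\|S(h)z-z\|.$$
The bound $r_E(x)\le2R$ costs no evaluations. We consider two kinds of methods.

(1) A *scheme of length $n$* consists of prescribed times $t_1,\dots,t_n\ge0$ and real weights $c_{kj}$ with $\sum_jc_{kj}=1$. It computes
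$$y_0=x,\qquad z_k=\sum_{j=0}^{k-1}c_{kj}y_j\quad(k\le n+1),\qquad y_k=S(t_k)z_k\quad(k\le n),$$
and outputs $z_{n+1}$. The scheme is *convex* if its weights are nonnegative; otherwise we require $C=H$. A *randomized scheme* is a scheme chosen at random.

(2) An *adaptive method of length $n$*, for $C=H$, chooses each pair $(t_k,z_k)\in[0,\infty)\times H$, $k\le n$, and finally its output, as an arbitrary deterministic function of the values $S(t_j)z_j$ already received.

In (1.1), take $C=H$, let $G,\varphi,A,M$ vanish, and let $F=I$, $\mu=\gamma=1$ and $f\equiv x_1$. Then $x_{n+1}$ is the output of a scheme of length $n$. Lower bounds for schemes therefore apply to (1.1) with any parameters, and to its multistep and inertial variants.

Suzuki [4] proved that $F(\Gamma)$ is the common fixed point set of $S(1)$ and $S(\sqrt2)$, so two lags already determine it. Kohlenbach and Koutsoukou-Argyraki [5] made this quantitative, with bounds that depend on a modulus of equicontinuity of the semigroup.

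For one lag, Lieder [6] showed that Halpern's iteration for $S(h)$ gives $r_{\{h\}}\le2R/(n+1)$. Park and Ryu [7] proved that this is exactly optimal for deterministic methods that evaluate only the mapping $S(h)$; see [8] for oracles that also supply derivatives. Their lower bound does not cover methods such as (1.1), which may use arbitrary times. Indeed, if $T$ is affine, the classical identity
$$\prod_{l=0}^{k-1}\frac{I+T^{2^l}}2=\frac1{2^k}\sum_{u=0}^{2^k-1}T^u\tag{1.3}$$
gives a geometric rate. The identity fails for nonlinear $T$. We know of no published guarantee for general nonlinear semigroups that is better than order $1/n$ after $n$ evaluations.

In this paper we show that, for $d$ rationally independent lags, the best worst-case value of $r_E/R$ over convex schemes of length $n$ lies between
$$2^{1-1/d}(d+1)^{-n/d}\qquad\text{and}\qquad\kappa_1\exp\Big(-\frac{\kappa_2\,n}{d\log^2(2n)}\Big),$$
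where $\kappa_1,\kappa_2$ are absolute constants (Theorems 3.1 and 3.2). The lower bound holds for u.a.r. semigroups, while the upper bound needs no regularity. Thus the u.a.r. hypothesis, without a known modulus, saves at most logarithmic factors in the number of evaluations. We do not know whether the factor $\log^2(2n)$ is necessary.

In infinite dimensions we extend the bound $2^{-n}$ for one lag to adaptive methods, and show that they make no worst-case progress on any infinite set of lags (Theorem 3.3). For one lag, the order $2^{-n}$ is exact among randomized schemes (Theorem 3.4).

## 2. Preliminaries

For a convex combination $\bar a=\sum_j\lambda_ja_j$ and any $z\in H$, we have
$$\sum_j\lambda_j\|a_j-z\|^2=\|\bar a-z\|^2+\frac12\sum_{j,k}\lambda_j\lambda_k\|a_j-a_k\|^2.\tag{2.1}$$
Applying (2.1) twice gives Zarantonello's inequality.

**Lemma 2.1.** [9] *If $T:C\to C$ is nonexpansive and $y=\sum_j\lambda_jy_j$ is a convex combination of points of $C$, then*
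$$\Big\|Ty-\sum_j\lambda_jTy_j\Big\|^2\le\frac12\sum_{j,k}\lambda_j\lambda_k\big(\|y_j-y_k\|^2-\|Ty_j-Ty_k\|^2\big).$$

Let $\mathbf h=(h_1,\dots,h_d)\in(0,\infty)^d$ and $Q_N=\{0,\dots,N\}^d$. For a vector $w$ of nonnegative integers, write $T^w=S(w\cdot\mathbf h)$. Define
$$\rho_N(x,\mathbf h)=\max_{w\in Q_N}\|T^wx-x\|,\qquad\sigma_N(\mathbf h)x=N^{-d}\sum_{u\in Q_{N-1}}T^ux.$$
We omit $\mathbf h$ when it is fixed. The definitions give
$$|\rho_N(x)-\rho_N(y)|\le2\|x-y\|,\quad\rho_N(x,K\mathbf h)\le\rho_{KN}(x,\mathbf h),\quad\rho_N(x)\le2\operatorname{dist}(x,F(\Gamma)).\tag{2.2}$$
The means $\sigma_N$ appear only in the analysis, and our schemes never compute them. The next estimate is a local form of an argument of Baillon [10]; see also [2].

**Lemma 2.2.** *Let $1\le J\le N$ and $y=\sigma_Nx$. Then $\|y-x\|\le\rho_N(x)$ and $\rho_J(y)\le3\sqrt{dJ/N}\,\rho_N(x)$.*

**Proof.** The first claim is clear. Let $w\in Q_J$ and $z=T^wy$. By (2.1) and nonexpansiveness,
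$$\|z-y\|^2=N^{-d}\sum_{u\in Q_{N-1}}\big(\|T^ux-z\|^2-\|T^ux-y\|^2\big)\le N^{-d}\sum_{u\in Q_{N-1}}\big(\|T^ux-z\|^2-\|T^{u+w}x-z\|^2\big).$$
The positive terms with $u\ge w$ coordinatewise cancel. The others form a proportion at most $dJ/N$. Each is at most $9\rho_N(x)^2$, because $\|z-x\|\le2\rho_N(x)$. ∎

Let $D_k(\mathbf h)$ be the composition, in any fixed order, of the mappings
$$\tfrac12\big(I+S(2^lh_j)\big),\qquad0\le l<k,\quad1\le j\le d.$$
It is a convex scheme of length $dk$. The following lemma is our substitute for (1.3).

**Lemma 2.3.** *Let $K=2^k$ and $y\in C$.*

*(i) Suppose that $\delta\ge0$ and*
$$\|T^uy-T^{u'}y\|^2-\|T^{u+w}y-T^{u'+w}y\|^2\le2\delta^2,\qquad\forall u,u'\in Q_{K-1},\ w\in Q_K.$$
*Then, for all $w\in Q_K$,*
$$\|T^wD_ky-D_ky\|\le(dk+1)\delta+\|\sigma_KT^wy-\sigma_Ky\|.$$

*(ii) In all cases, $\rho_K(D_ky,\mathbf h)\le(2dk+3)\sqrt{\rho_K(y,\mathbf h)\,\rho_1(y,K\mathbf h)}$.*

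**Proof.** (i) Write the factors of $D_k$, in order of use, as $\frac12(I+T^{w_r})$, $1\le r\le dk$. Let $\bar y_r$ be the mean of $T^uy$ over the $2^r$ subset sums $u$ of $w_1,\dots,w_r$. These sums lie in $Q_{K-1}$, and $\bar y_0=y$, $\bar y_{dk}=\sigma_Ky$. Lemma 2.1 gives
$$\big\|\tfrac12(I+T^{w_{r+1}})\bar y_r-\bar y_{r+1}\big\|\le\delta/2.$$
Since the factors are nonexpansive, $\|D_ky-\sigma_Ky\|\le dk\delta/2$. Lemma 2.1 also gives $\|T^w\sigma_Ky-\sigma_KT^wy\|\le\delta$. The triangle inequality now yields (i).

(ii) Put $b=\rho_K(y,\mathbf h)$, $v=\rho_1(y,K\mathbf h)\le b$ and $w^*=(K,\dots,K)$. For $u,u',w$ as in (i),
$$\|T^{u+w}y-T^{u'+w}y\|\ge\|T^{u+w^*}y-T^{u'+w^*}y\|\ge\|T^uy-T^{u'}y\|-2v.$$
These distances are at most $2b$, so (i) applies with $\delta=2\sqrt{bv}$.

Write $u+w=\tilde u+Kq$ with $\tilde u\in Q_{K-1}$ and $q\in Q_1$. Then $u\mapsto\tilde u$ permutes $Q_{K-1}$, and $\|T^{u+w}y-T^{\tilde u}y\|\le v$. Hence $\|\sigma_KT^wy-\sigma_Ky\|\le v\le\sqrt{bv}$. ∎

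The next lemma adapts the random choice of generators of Alon and Roichman [11].

**Lemma 2.4.** *Let $0<\eta<1$, $J\ge1$, $M=\lceil4\pi dJ/\sqrt\eta\,\rceil$ and $s=\lceil33d\ln(26dM)\rceil$. There are $w_1,\dots,w_s\in Q_{M-1}$ such that*
$$|1-e^{iw\cdot\theta}|^2\le\eta+\frac8s\sum_{r=1}^s|1-e^{iw_r\cdot\theta}|^2,\qquad\forall w\in Q_J,\ \theta\in[-\pi,\pi]^d.$$

**Proof.** Let $\Theta$ be the set of $\theta\in[-\pi,\pi]^d$ with $\|\theta\|_\infty>\sqrt\eta/(dJ)$. Outside $\Theta$, the left side is at most $\eta$.

Choose the $w_r$ independently and uniformly in $Q_{M-1}$, and put $g(\theta)=s^{-1}\sum_r\cos(w_r\cdot\theta)$. For $\theta\in\Theta$, summing a geometric series gives
$$|\mathbb Eg(\theta)|\le\frac{\pi}{M\|\theta\|_\infty}\le\frac14.$$
By Hoeffding's inequality, $g(\theta)>1/2$ has probability at most $e^{-s/32}$.

Divide $[-\pi,\pi]^d$ into $(26dM)^d$ equal cubes. On each cube, $g$ varies by at most $1/4$. Fix one point of $\Theta$ in each cube that meets $\Theta$. Since $(26dM)^de^{-s/32}<1$, some choice of the $w_r$ gives $g\le1/2$ at all these points, and hence $g\le3/4$ on $\Theta$. On $\Theta$, the right side of the asserted inequality is then at least $4$. ∎

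For the lower bounds, write
$$\mathcal M(p)=\lim_{a\to\infty}\frac1{2a}\int_{-a}^ap(\omega)\,d\omega.$$
If $p(\omega)=\sum_\tau c_\tau e^{i\omega\tau}$ has at most $K$ distinct real frequencies $\tau$, the Cauchy–Schwarz inequality gives
$$\sup_\omega|p(\omega)|^2\le K\sum_\tau|c_\tau|^2=K\,\mathcal M(|p|^2).\tag{2.3}$$

**Lemma 2.5.** *Let $\Delta\subseteq(0,\infty)$ be finite, let $E\subseteq(0,\infty)$ be infinite, and let $\zeta>0$. There are $h\in E$ and $\omega\in\mathbb R$ such that $|e^{i\omega h}+1|<\zeta$ and $|e^{i\omega\tau}-1|<\zeta$ for all $\tau\in\Delta$.*

**Proof.** Put $p(\omega)=\prod_{\tau\in\Delta}\frac12(1+e^{i\omega\tau})$ and $q_h(\omega)=\frac12(1-e^{i\omega h})$. Given $k$, choose $h\in E$ so that none of $h,2h,\dots,kh$ is a frequency of $|p|^{2k}$. Applying (2.3) to $p^k$ and $q_h^k$, we obtain
$$\mathcal M(|pq_h|^{2k})=\mathcal M(|p|^{2k})\,\mathcal M(|q_h|^{2k})\ge(k+1)^{-|\Delta|-1}.$$
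So $\sup|pq_h|$ is arbitrarily close to $1$ when $k$ is large. At a nearly maximizing $\omega$, every factor of $pq_h$ has modulus close to $1$. ∎

Let $U(t)\phi(s)=\phi(s-t)$ denote translation on $L^2(\mathbb R)$, and also on $L^2(\mathbb R;\mathbb R^m)$. The following estimate is an uncertainty argument of the kind used by Donoho and Stark [12].

**Lemma 2.6.** *Let $h>0$, $K\ge1$, $\gamma=1/(Kh)$ and $0<a\le\infty$. Let $\phi$ be the function $e^{-\gamma s}\mathbf 1_{(0,a)}(s)$, normalized in $L^2(\mathbb R)$. If $\Sigma\subseteq[0,\infty)$ has at most $K$ elements and $\sum_{\tau\in\Sigma}c_\tau=1$, then*
$$\Big\|(U(h)-I)\sum_{\tau\in\Sigma}c_\tau U(\tau)\phi\Big\|\ge\frac{1-e^{-\gamma a}}K.$$

**Proof.** Put $\psi=\sum_\tau c_\tau\mathbf 1_{(\tau,\tau+h)}$. Its integral is $h$ and its support has measure at most $Kh$. Thus $\|\psi\|_1\ge h$ and $\|\psi\|_2^2\ge\gamma\|\psi\|_1^2$.

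The Fourier transform of the vector in the statement has modulus $|\omega\hat\psi(\omega)\hat\phi(\omega)|$, and
$$|\hat\phi(\omega)|^2\ge(1-e^{-\gamma a})^2\frac{2\gamma}{\gamma^2+\omega^2}.$$
Since $|\hat\psi|\le\|\psi\|_1$, we have
$$\frac{2\gamma}{2\pi}\int|\hat\psi|^2\Big(1-\frac{\gamma^2}{\gamma^2+\omega^2}\Big)d\omega\ge2\gamma\Big(\|\psi\|_2^2-\frac\gamma2\|\psi\|_1^2\Big)\ge\gamma^2h^2=K^{-2}.$$
Plancherel's theorem gives the claim. ∎

Our last lemma is a version of the resisting oracle argument of Nemirovsky [13]. It allows the semigroup to be chosen after all queries have been answered.

**Lemma 2.7.** *Let $H$ be infinite-dimensional, and fix an adaptive method of length $n$. Let $U_0$ be a semigroup of linear isometries, not necessarily continuous in time, on a Hilbert space $X$, and let $\phi\in X$ be a unit vector. There are a set $\Sigma\subseteq[0,\infty)$ with $0\in\Sigma$ and $|\Sigma|\le2^n$, and real numbers $(c_\tau)_{\tau\in\Sigma}$ with sum $1$, having the following property.*

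*Suppose that $U'$ is a strongly continuous linear contraction semigroup on a separable Hilbert space $X'$, and that $\phi'\in X'$ satisfies*
$$\langle U'(\tau)\phi',U'(\tau')\phi'\rangle=\langle U_0(\tau)\phi,U_0(\tau')\phi\rangle,\qquad\forall\tau,\tau'\in\Sigma.\tag{2.4}$$
*Then there is a linear isometry $V:X'\to H$ such that, for the nonexpansive semigroup*
$$S(t)y=y+V(U'(t)-I)(\phi'+V^*y),\tag{2.5}$$
*the output $z$ of the method satisfies*
$$\|S(h)z-z\|=\Big\|(U'(h)-I)\sum_{\tau\in\Sigma}c_\tau U'(\tau)\phi'\Big\|,\qquad\forall h\ge0.$$

**Proof.** We construct subspaces $X_k\subseteq X$ and isometries $V_k:X_k\to H$, starting with $X_0=\{0\}$. When the method asks for $(t_k,z_k)$, put
$$\xi_k=V_{k-1}^*z_k,\qquad\eta_k=U_0(t_k)(\phi+\xi_k)-\phi,\qquad X_k=X_{k-1}+\mathbb R\eta_k.$$
Extend $V_{k-1}$ to an isometry $V_k$ so that $V_k(X_k\ominus X_{k-1})$ is orthogonal to $z_1,\dots,z_k$. Answer the query with $z_k+V_k(\eta_k-\xi_k)$. Let $z_{n+1}$ be the resulting output, and put $\xi_{n+1}=V_n^*z_{n+1}$.

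Let $\Sigma_k$ be the set of subset sums of $t_1,\dots,t_k$. By induction, $\phi+X_k$ lies in the affine hull of $\{U_0(\tau)\phi:\tau\in\Sigma_k\}$. Take $\Sigma=\Sigma_n$, and write $\phi+\xi_{n+1}=\sum_\tau c_\tau U_0(\tau)\phi$ with $\sum_\tau c_\tau=1$.

By (2.4), the assignment $U_0(\tau)\phi\mapsto U'(\tau)\phi'$, $\tau\in\Sigma$, extends to a linear isometry $\iota$ on the span of these vectors. Since $\Sigma_{k-1}+t_k\subseteq\Sigma$,
$$\iota\eta_k=U'(t_k)(\phi'+\iota\xi_k)-\phi'.$$
Define $V=V_n\iota^{-1}$ on $\iota X_n$. On $X'\ominus\iota X_n$, let $V$ be any isometry whose range is orthogonal to $V_nX_n$ and to $z_1,\dots,z_{n+1}$. Then $V^*z_k=\iota\xi_k$ for every $k\le n+1$. Hence (2.5) reproduces all the answers, the output is $z_{n+1}$, and the formula follows. ∎

## 3. Main results

**Theorem 3.1.** *Let $E=\{h_1,\dots,h_d\}\subseteq(0,\infty)$ be linearly independent over $\mathbb Q$, and let $0<\varepsilon<1$. For every scheme of length $n$, there is a u.a.r. linear nonexpansive semigroup on the Euclidean plane, and a starting point with $R=1$, for which the output $z$ satisfies*
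$$r_E(z)\ge(1-\varepsilon)\,2^{1-1/d}(d+1)^{-n/d}.$$

**Proof.** Identify the plane with $\mathbb C$, and take $x=1$ and $S(t)y=e^{i\omega t}y$. By induction on the steps of the scheme, its output is
$$p(\omega)=\sum_{u\in\{0,1\}^n}c_ue^{i\omega(u_1t_1+\dots+u_nt_n)},$$
where the $c_u$ do not depend on $\omega$ and $p(0)=1$. Put
$$P=\sup_\omega|p(\omega)|\ge1,\qquad g(\theta)=\max_j|\sin(\theta_j/2)|,\qquad b=\sup_\omega|p(\omega)|\,g(\omega\mathbf h)>0.$$
The supremum of the residuals over $\omega$ is $2b$, and
$$|p(\omega)|/P\le\Phi(\omega\mathbf h),\qquad\text{where }\Phi=\min\{1,b/(Pg)\}.$$

The function $\Phi$ is continuous on the torus $(\mathbb R/2\pi\mathbb Z)^d$. By Weyl's equidistribution theorem, the mean of $\Phi(\omega\mathbf h)^{2d}$ is the integral of $\Phi^{2d}$ for the normalized Haar measure. For $0\le s\le1$, the set $\{g\le s\}$ has measure $(\frac2\pi\arcsin s)^d\le s^d$, and the bound $s^d$ is trivial for $s>1$. Therefore
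$$\mathcal M(|p/P|^{2d})\le\int_0^12d\,r^{2d-1}\Big(\frac b{Pr}\Big)^ddr=2(b/P)^d\le2b^d.$$

On the other hand, $p^d$ has at most $(d+1)^n$ frequencies. By (2.3), the left side is at least $(d+1)^{-n}$. Thus $2b\ge2^{1-1/d}(d+1)^{-n/d}$.

Choose $\omega$ for which the residual exceeds $(1-\varepsilon)2b$. By continuity, it still does so for $S(t)y=e^{(i\omega-\gamma)t}y$ with small $\gamma>0$. This semigroup is u.a.r. and has $F(\Gamma)=\{0\}$. ∎

**Theorem 3.2.** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. For every $n\ge1$ and every set $E$ of $d$ positive numbers, there is a convex scheme of length at most $n$ whose output satisfies*
$$r_E(z)\le\kappa_1R\exp\Big(-\frac{\kappa_2\,n}{d\log^2(2n)}\Big)$$
*for every nonexpansive semigroup on $C$ with $F(\Gamma)\ne\emptyset$ and every starting point in $C$.*

The idea is that $D_k(\mathbf h)$ is accurate at points that are nearly fixed at the longer lags $2^k\mathbf h$, and the scheme being constructed can supply such points. Lemma 2.3(ii) loses a square root. We apply it to a nearby mean that is never computed, so that the accuracy loses only a constant factor.

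**Proof.** Put $\Lambda=\lceil\log(2d)\rceil$. The letter $\kappa$ denotes absolute constants.

A *block of type $(a,j,m)$*, where $0<a\le1$, is a family of convex schemes $W(\mathbf h)$, $\mathbf h\in(0,\infty)^d$, with two properties. First, its weights are fixed and its times are $w\cdot\mathbf h$ for fixed vectors $w\in Q_{2^m}$. Second, for all semigroups, all $\mathbf h$ and all $x$,
$$\rho_{2^j}(W(\mathbf h)x,\mathbf h)\le a\,\rho_{2^m}(x,\mathbf h).\tag{3.1}$$
If a block has length $\ell$, induction on its evaluations gives
$$\|W(\mathbf h)x-x\|\le\ell\,\rho_{2^m}(x,\mathbf h).\tag{3.2}$$

**Step 1.** For each $j\ge1$ there is a block of type $(1/18,j,m)$ with $m\le j+\kappa\Lambda$ and length between $d$ and $\kappa d(j+\Lambda)$.

Apply Lemma 2.4 with $\eta=2^{-22}$ and $J=2^j$. Put $P=dM/\eta$, and let $N=2^m$ be the least power of $2$ with $N\ge9dP/\eta^2$. Define
$$w_0=(P,\dots,P),\qquad\nu_0=\frac12,\qquad\nu_1=\dots=\nu_s=\frac1{2s},\qquad\bar T=\sum_{r=0}^s\nu_rT^{w_r}.$$
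Starting from $x_0=x$, iterate $x_{k+1}=\eta x+(1-\eta)\bar Tx_k$. Output $z=x_q$, where $q$ is the least integer with $(1-\eta)^q\le\eta$. Since $q$ is an absolute constant, $m$ and the length $q(s+1)$ obey the stated bounds.

Put $\rho=\rho_N(x)$ and $y=\sigma_Nx$. By Lemma 2.2, $\|x-y\|\le\rho$ and $\rho_P(y)\le\eta\rho$. Hence
$$\|x_{k+1}-y\|\le\eta\rho+(1-\eta)(\|x_k-y\|+\eta\rho),$$
and induction gives $\|x_k-y\|\le2\rho$. It follows that $\rho_P(z)\le5\rho$ and
$$\|z-\bar Tz\|\le\|x_q-x_{q+1}\|+\eta\|x-\bar Tz\|\le(1-\eta)^q\rho+4\eta\rho\le5\eta\rho.$$
Using $\|T^{w_r}z-y\|\le\|z-y\|+\eta\rho$, we obtain
$$\begin{aligned}\mathcal E&:=\sum_{r=0}^s\nu_r\|T^{w_r}z-z\|^2\\&=\sum_{r=0}^s\nu_r\|T^{w_r}z-y\|^2-\|z-y\|^2+2\langle z-\bar Tz,z-y\rangle\le25\eta\rho^2.\end{aligned}\tag{3.3}$$

Define $f(u)=T^uz-z$ on $Q_{P-1}$, and regard $f$ as a function on $(\mathbb Z/P\mathbb Z)^d$. Then $\|f(u)\|\le5\rho$. Let $\mathbb E$ denote the mean over $u$. For $w\in Q_J$, Parseval's identity and Lemma 2.4 give
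$$\mathbb E\|f(u+w)-f(u)\|^2\le25\eta\rho^2+\frac8s\sum_{r=1}^s\mathbb E\|f(u+w_r)-f(u)\|^2.$$
For each $w'\in Q_M$, the proportion of $u\in Q_{P-1}$ with $u+w'\notin Q_{P-1}$ is at most $dM/P=\eta$. For these $u$ we use $\|f(u+w')-f(u)\|^2\le100\rho^2$. For all other $u$, nonexpansiveness gives
$$\|T^{w_0+w'}z-T^{w_0}z\|\le\|f(u+w')-f(u)\|\le\|T^{w'}z-z\|.$$
Consequently,
$$\frac12\rho_J(T^{w_0}z)^2\le825\eta\rho^2+\frac8s\sum_{r=1}^s\|T^{w_r}z-z\|^2.$$
By (2.2) and (3.3),
$$\rho_J(z)^2\le2\rho_J(T^{w_0}z)^2+8\|T^{w_0}z-z\|^2\le3300\eta\rho^2+64\mathcal E\le4900\eta\rho^2.$$
Since $70\sqrt\eta<1/18$, this proves (3.1).

**Step 2.** Let $W$ have type $(a,j,m)$ and length $\ell\ge1$, with $a\le1/3$. Suppose that $k\ge1$ and
$$2^j\ge2^{18}d^5k^4\ell^2a^{-2}.\tag{3.4}$$
Then $W^{(k)}(\mathbf h)=D_k(\mathbf h)W(2^k\mathbf h)$ has type $(3a,k,m+k)$ and length $\ell+dk$.

The assertions about its times and length are immediate. Put
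$$K=2^k,\quad J=2^j,\quad\rho=\rho_{2^{m+k}}(x,\mathbf h),\quad x'=W(K\mathbf h)x,\quad y=\sigma_J(K\mathbf h)x'.$$
By (3.1) and (2.2), $\rho_J(x',K\mathbf h)\le a\rho$. Lemma 2.2 gives
$$\|y-x'\|\le a\rho,\qquad\rho_1(y,K\mathbf h)\le3\sqrt{d/J}\,a\rho.$$
By (3.2),
$$\rho_K(y,\mathbf h)\le\rho+2\|y-x\|\le\rho+2(\ell+1)\rho\le5\ell\rho.$$
Lemma 2.3(ii) and (3.4) now yield
$$\rho_K(D_k(\mathbf h)y,\mathbf h)\le5dk\sqrt{15\ell a}\,(d/J)^{1/4}\rho\le a\rho.$$
Since $D_k(\mathbf h)$ is nonexpansive, (2.2) gives
$$\rho_K(D_k(\mathbf h)x',\mathbf h)\le a\rho+2\|x'-y\|\le3a\rho.$$

**Step 3.** Let $W$ be as in Step 2, let $j'\ge1$, and suppose that (3.4) holds for $k=m+j'$. Then there is a block of type $(9a^2,j',2m+j')$ and length $2\ell+d(m+2j')$.

Condition (3.4) also holds for $k=j'$. First apply $W^{(m+j')}$, of type $(3a,m+j',2m+j')$. Then apply $W^{(j')}$, of type $(3a,j',m+j')$. Chaining their inequalities (3.1) proves the claim.

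**Step 4.** For every $l\ge0$ there is a block with factor $a_l=2^{-2^l}/9$ and length $n_l$ satisfying
$$d2^l\le n_l\le\kappa d\,2^l(l+1)(l+\Lambda).\tag{3.5}$$

Let $B$ be a positive integer, to be fixed below, and put $j_l=B(2^l+\Lambda)$. Step 1 gives a block of type $(a_0,j_0,m_0)$ and length $n_0$, with $m_0\le\kappa B\Lambda$ and $d\le n_0\le\kappa Bd\Lambda$. Note that $a_{l+1}=9a_l^2$. Define
$$k_l=m_l+j_{l+1},\qquad m_{l+1}=2m_l+j_{l+1},\qquad n_{l+1}=2n_l+d(m_l+2j_{l+1}).$$
Dividing the recurrences by $2^{l+1}$ and summing, we find
$$m_l\le k_l\le\kappa B2^l(l+\Lambda),\qquad d2^l\le n_l\le\kappa Bd\,2^l(l+1)(l+\Lambda),$$
with $\kappa$ independent of $B$. Hence, for an absolute constant $\kappa_0$,
$$\log\big(2^{18}d^5k_l^4n_l^2a_l^{-2}\big)\le\kappa_0(2^l+\Lambda)+6\log B.$$
Fix $B$ so that $B\ge\kappa_0+6\log B$. The right side is then at most $j_l$, so (3.4) holds at every level. By Step 3 and induction, there is a block of type $(a_l,j_l,m_l)$ and length $n_l$ for every $l$.

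**Step 5.** We choose $l$ in terms of $n$.

Let $\mathbf h$ list the elements of $E$. By (3.1) and (2.2), the output of the $l$-th block satisfies
$$r_E(z)\le2a_lR\le2^{-2^l}R.\tag{3.6}$$
If $n\ge n_0$, take the largest $l$ with $n_l\le n$. Then $d2^l\le n$, so (3.5) gives
$$n<n_{l+1}\le\kappa d\,2^l\log^2(2n).$$
Together with (3.6), this is the desired estimate. If $n<n_0\le\kappa d\Lambda$, then $n/(d\log^2(2n))$ is bounded by an absolute constant, and it suffices to output $x$. ∎

We turn to methods that choose their times and points from the answers received.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, let $E\subseteq(0,\infty)$ be nonempty, and let $0<\varepsilon<1$. For every adaptive method of length $n$, there is an affine nonexpansive semigroup on $H$ with $\operatorname{dist}(0,F(\Gamma))=1$ for which the output satisfies*
$$r_E(z)\ge\begin{cases}(1-\varepsilon)2^{-n},&\text{if $E$ is finite},\\2-\varepsilon,&\text{if $E$ is infinite}.\end{cases}$$
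*For all sufficiently large $t$, the mapping $S(t)$ is the metric projection onto $F(\Gamma)$. In particular, the semigroup is u.a.r.*

**Proof.** In both cases we use Lemma 2.7, with $U'$ the right shift on $L^2((0,\ell);\mathbb R^m)$. Since $U'(t)=0$ for $t\ge\ell$, the semigroup (2.5) eventually equals the projection onto $\{y:V^*y=-\phi'\}$. This set is $F(\Gamma)$, and its distance from $0$ is $\|\phi'\|=1$.

We shall choose a lag $h\in E$ and a function $\phi'$ with compact support in $[0,\infty)$. For large $\ell$, we have $U'(t)\phi'=U(t)\phi'$ whenever $t\le h+\max\Sigma$. We may therefore compute with $U$ throughout.

**Step 1.** Suppose that $E$ is finite.

Fix $h\in E$. Take $\phi$ from Lemma 2.6, with $K=2^n$ and with a finite $a$ such that $e^{-\gamma a}\le\varepsilon$. Apply Lemma 2.7 with $U_0=U$ and $\phi'=\phi$. Lemma 2.6 gives the required bound.

**Step 2.** Suppose that $E$ is infinite. We first fix the answers given to the method.

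Choose $\delta\in(0,1)$ with $2\sqrt{1-\delta}>2-\varepsilon$. Let $X=\mathbb R\oplus\ell^2(\mathbb R)$, where the second summand has orthonormal basis $(e_s)_{s\in\mathbb R}$. Let $U_0(t)$ fix the first summand and send $e_s$ to $e_{s+t}$. For $\phi=(\sqrt{1-\delta},\sqrt\delta\,e_0)$, the right side of (2.4) is $1$ if $\tau=\tau'$, and $1-\delta$ otherwise.

Lemma 2.7 supplies $\Sigma$ and $(c_\tau)$. Let $\Delta$ be the set of positive differences of elements of $\Sigma$. It contains $\Sigma\setminus\{0\}$.

**Step 3.** We construct $\phi'$ satisfying (2.4).

Let $\zeta>0$ satisfy $|\Delta|\zeta^2\le\delta$. Identify $\mathbb R^2$ with $\mathbb C$. The unit vector $g(s)=a^{-1/2}e^{i\omega s}\mathbf 1_{(0,a)}(s)$ has
$$\langle U(t)g,g\rangle=(1-t/a)_+\cos\omega t,\qquad t\ge0.$$
By Lemma 2.5, we can choose $h\in E$ and $\omega$, and then a large $a$, so that
$$\|U(h)g+g\|\le\zeta,\qquad\|U(\tau)g-g\|\le\zeta\quad(\tau\in\Delta).\tag{3.7}$$
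For $\tau\in\Delta$, put
$$b_\tau=(1-\delta)\big(1-\langle U(\tau)g,g\rangle\big)\in[0,\zeta^2/2].$$
Let $\chi$ be the $L^2$-normalized indicator of an interval $(0,\beta)$, where $\beta$ is less than every distance between distinct points of $\Delta\cup\{0\}$. Define the vector-valued function
$$\phi'=\Big(\sqrt{1-\delta}\,g,\ \ \big(\sqrt{b_\tau}\,(\chi+U(\tau)\chi)\big)_{\tau\in\Delta},\ \ \big(\delta-2\textstyle\sum_\tau b_\tau\big)^{1/2}\chi\Big).$$
Then $\|\phi'\|=1$. For $t,\tau\in\Delta$, we have $\langle U(t)\chi,\chi\rangle=0$, while the inner product of $\chi+U(\tau)\chi$ with its translate by $t$ is $1$ if $t=\tau$ and $0$ otherwise. Hence
$$\langle U(t)\phi',\phi'\rangle=(1-\delta)\langle U(t)g,g\rangle+b_t=1-\delta,\qquad t\in\Delta.$$
This proves (2.4).

**Step 4.** We estimate the residual.

Keep only the first component of $\phi'$ in the formula of Lemma 2.7. From (3.7) and $\sum_\tau c_\tau=1$, we obtain
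$$\|S(h)z-z\|\ge\sqrt{1-\delta}\,\Big(2-\zeta-2\zeta\sum_\tau|c_\tau|\Big).$$
The $c_\tau$ were fixed before $\zeta$. For small $\zeta$, the right side exceeds $2-\varepsilon$. ∎

Bruck [14] used the fact that a nonexpansive mapping acts almost affinely far along an orbit. A random waiting time makes this effect uniform over all semigroups, and shows that the base $2$ is exact for randomized schemes with one lag.

**Theorem 3.4.** *Let $h>0$ and $n\ge1$.*

*(i) For the translation semigroup on $L^2(\mathbb R)$, which is not u.a.r., there is a starting point with $R=1$ from which every scheme of length $n$ gives $r_{\{h\}}(z)\ge2^{-n}$.*

*(ii) Let $N=n^216^n$, and let $j$ be uniformly distributed on $\{0,\dots,N-1\}$. For every nonexpansive semigroup with $F(\Gamma)\neq\emptyset$, the randomized convex scheme $z=D_{n-1}(h)S(jh)x$, of length $n$, satisfies*
$$\mathbb E\,r_{\{h\}}(z)\le5\cdot2^{-n}R.$$

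**Proof.** (i) Start at the vector $\phi$ of Lemma 2.6, with $a=\infty$ and $K=2^n$. The only fixed point is $0$. Every output is an affine combination of at most $2^n$ translates of $\phi$, so the lemma applies.

(ii) Put $T=S(h)$, $K=2^{n-1}$ and $a_r(j)=\|T^{j+r}x-T^jx\|^2$. Each $a_r$ is nonincreasing and is bounded by $4R^2$. Lemma 2.3(i) therefore applies to $y=T^jx$, with $\delta=\delta_j$ defined by
$$2\delta_j^2=\sum_{r=1}^{K-1}\big(a_r(j)-a_r(j+2K)\big).$$
Telescoping in $j$ gives $\mathbb E\delta_j^2\le4K^2R^2/N$. Also,
$$\|\sigma_KTy-\sigma_Ky\|=\|T^Ky-y\|/K\le2R/K.$$
Thus
$$\mathbb E\|Tz-z\|\le\frac{2nKR}{\sqrt N}+\frac{2R}K=5\cdot2^{-n}R.\qquad∎$$

**Corollary 3.5.** *Let $E$ consist of $d$ rationally independent lags, let $0<\varepsilon\le1/4$, and put $L=\log(1/\varepsilon)$. Let $n_{\rm uar}$ and $n_{\rm all}$ be the least lengths of a convex scheme that guarantees $r_E(z)\le\varepsilon R$ for all u.a.r. nonexpansive semigroups and for all nonexpansive semigroups, respectively. Then, with an absolute constant $\kappa$,*
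$$\frac{dL}{\log(d+1)}\le n_{\rm uar}\le n_{\rm all}\le\kappa\,dL\log^2(dL).$$

**Proof.** Theorem 3.1 gives the first inequality, and the second is immediate. For the last, take $l=\lceil\log L\rceil$ in (3.5) and (3.6). ∎

**Corollary 3.6.** *Let $H$ be infinite-dimensional. For a nonempty set $E\subseteq(0,\infty)$, the following are equivalent:*

*(i) $E$ is finite;*

*(ii) for every $\varepsilon>0$, some convex scheme guarantees $r_E(z)\le\varepsilon R$ for all nonexpansive semigroups on $H$;*

*(iii) for some $\theta<2$, some adaptive method of fixed finite length guarantees $r_E(z)\le\theta$ for all u.a.r. nonexpansive semigroups on $H$ with $\operatorname{dist}(0,F(\Gamma))=1$.*

*In particular, no choice of parameters in (1.1) makes (1.2) hold uniformly over an infinite set of lags at a rate depending only on $n$ and $R$.*

**Proof.** Theorem 3.2 shows that (i) implies (ii). A scheme started at $0$ is an adaptive method, so (ii) implies (iii). Theorem 3.3 shows that (iii) implies (i). The last assertion follows from the specialization of (1.1) in Section 1. ∎

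**Remark 3.7.** The semigroups in our lower bounds depend on $n$, so the bounds are compatible with the validity of (1.2) for each fixed semigroup. Quantitative information about the semigroup can remove the obstruction in Corollary 3.6. For example, suppose that $\|S(t)y-y\|\le vt$ for all $y\in C$ and $t\ge0$, with $v$ known. Then, for every positive integer $m$,
$$r_{(0,1]}(z)\le m\,r_{\{1/m\}}(z)+v/m.$$
For fixed $v$ and $R$, Theorem 3.2 with a suitable $m$ gives a rate $O\big(\exp(-\kappa n/\log^2(2n))\big)$ for all lags in $(0,1]$. Corollary 3.6 shows that deterministic estimates of this kind need some additional information, such as the modulus used in [5].
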